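\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}

\title{A Short Proof of the Stability Bound for\\ Transductive Regression Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the general transductive stability bound of Cortes, Mohri, Pechyony, and Rastogi, and of the concentration bound for sampling without replacement on which it rests. Both are obtained with their original constants, for all sample sizes. The proof is an induction on the size of the training set, driven by the cancellation of one term. It uses only Hoeffding's lemma for a single random variable and Markov's inequality. We also give a direct argument, without induction, that improves the stability bound unless the stability coefficient is extremely small.
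\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{transductive inference} \citep{vapnik82}, a learner is shown $m+u$ points, receives the labels of $m$ of them chosen at random, and is scored on the other $u$. An algorithm is stable if exchanging a training point with a test point changes its losses only slightly. Stability was used to bound the generalization error by \citet{be02} for independent samples, and by \citet{ep06} for transductive classification.

This paper concerns the main result of \citet{cmpr09}, a generalization bound for every stable transductive regression algorithm (their Theorem~8). Its difficulty lies in a version of McDiarmid's inequality for sampling without replacement (their Theorem~5). We prove both theorems in full.

The proofs of this concentration bound that we know follow one plan \citep{ep09,cmpr09}. They order the sample, reveal it one point at a time, and apply the martingale inequality of Azuma and \citet{mcd89}. To bound the $i$th increment, they compare the conditional distributions of all $m-i$ remaining draws under two values of the $i$th draw. \citet{cmpr09} do so by matching two families of sequences and counting those that avoid a given point. Such a comparison can also be phrased as a coupling of the remaining draws; see \citet[Lemma~S.2]{kim26} for a recent instance. The entropy method offers another route \citep{bobkov04,ss20}, but it starts from a modified logarithmic Sobolev inequality, and Proposition~1.4 of \citet{ss20} loses a factor of about $8$ in the exponent. For sums, the martingale has a closed form and no comparison is needed \citep{serfling74,bm15}.

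We show that the comparison is not needed for general functions either. We work with sets and average over a single added point. Two sets that differ by one exchange have a common one-point extension, their union, which cancels from the difference of the two averages. The average therefore satisfies the same hypothesis as the original function, with $(m,u)$ replaced by $(m-1,u+1)$, and induction applies.

Iterating an exponential moment bound along an operator that contracts Lipschitz constants is an established idea for Markov chains \citep{dgw04,ollivier09}, with roots in the work of \citet{marton96}. Moreover, our successive averages are the values of the usual martingale, read backwards. The simplification is that each average is compared only with the preceding one, so its expression in terms of the original function is never needed. We are not aware of an earlier proof of the bound in this form.

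Section~\ref{sec:def} fixes the notation. Section~\ref{sec:general} contains the entire proof: the concentration bound in Section~\ref{sec:conc} and the stability bound in Section~\ref{sec:stab}. Section~\ref{sec:direct} is a supplement that derives a different, usually tighter, stability bound.

\section{Definitions}
\label{sec:def}

\subsection{Learning set-up}

Let $X$ be a fixed set of $N=m+u$ points with real labels $y(x)$, where $m,u\geq1$. The training set $S$ is a uniformly random $m$-subset of $X$, and the test set is $X\setminus S$. As in \citet{cmpr09}, an algorithm assigns a hypothesis $h_S$ to each such partition. Write $\ell_S(x)=(h_S(x)-y(x))^2$ for its loss at $x$. The training and test errors are
\[
\widehat R(h_S)=\frac1m\sum_{x\in S}\ell_S(x),
\qquad
R(h_S)=\frac1u\sum_{x\notin S}\ell_S(x).
\]
The hypothesis set is \emph{bounded by} $B>0$ if $|h(x)-y(x)|\leq B$ for each of its members $h$ and each $x\in X$. The only consequence we use is $0\leq\ell_S\leq B^2$.

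We abbreviate $Q\cup\{x\}$ to $Q+x$. For a function $f$ on the subsets of $X$ of a given size, $\E[f]$ is its mean under the uniform distribution.

\subsection{Lipschitz functions and stability}

\begin{definition}[Lipschitz function]
Two subsets of $X$ of equal size are \emph{neighbors} if one is obtained from the other by replacing exactly one point. A function $f$ on the $m$-subsets of $X$ is \emph{$c$-Lipschitz} if $|f(S)-f(S')|\leq c$ for all neighbors $S,S'$.
\end{definition}

\begin{definition}[Cost stability]
An algorithm is \emph{$\beta$-cost-stable}, with $\beta\geq0$, if the function $S\mapsto\ell_S(x)$ is $\beta$-Lipschitz for every $x\in X$.
\end{definition}

\citet{cmpr09} state their concentration bound for a symmetric function of $m$ arguments that changes by at most $c$ when one argument changes. On samples drawn without replacement, such a function is a $c$-Lipschitz function of the set drawn. It is thus enough to treat functions of sets.

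\section{General stability bound}
\label{sec:general}

We use two textbook facts. The first is Hoeffding's lemma, recalled with its usual proof.

\begin{lemma}[\citealp{hoeffding63}]
\label{lem:hoeffding}
If $Z$ takes its values in an interval of length $d$, then $\ln\E[e^Z]\leq\E[Z]+d^2/8$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\ln\E[e^{tZ}]$. Then $\psi(0)=0$, $\psi'(0)=\E[Z]$, and $\psi''(t)$ is the variance of $Z$ under the distribution reweighted by $e^{tZ}$. This variance is at most $d^2/4$, since $Z$ stays within $d/2$ of the midpoint of the interval. Taylor's formula at $t=1$ gives the claim.
\end{proof}

The second is Markov's inequality for $e^{\lambda Z}$ with $\lambda=4\e/v$. For $v,\e>0$, it gives
\begin{equation}
\label{eq:markov}
\ln\E[e^{\lambda Z}]\leq\frac{\lambda^2v}{8}\ \text{ for all }\lambda>0
\quad\Longrightarrow\quad
\Pr[Z\geq\e]\leq e^{-2\e^2/v}.
\end{equation}

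\subsection{Concentration bound for random subsets}
\label{sec:conc}

We write the Lipschitz constant as $a/u$, because the numerator $a$ is preserved by averaging.

\begin{lemma}
\label{lem:main}
Let $0\leq m<N$ and $u=N-m$. If $f$ is an $(a/u)$-Lipschitz function on the $m$-subsets of $X$, then
\[
\ln\E[e^f]\leq\E[f]+\frac{a^2}{8}\left(\frac1{u-1/2}-\frac1{N-1/2}\right).
\]
\end{lemma}

\begin{proof}
We use induction on $m$, with $X$ fixed. For $m=0$, both sides equal $f(\emptyset)$. For $m\geq1$, define a function on the $(m-1)$-subsets by
\[
g(Q)=\frac1{u+1}\sum_{x\notin Q}f(Q+x).
\]
If $Q$ and $Q'$ are neighbors, the term $f(Q\cup Q')$ occurs in both sums and cancels:
\begin{equation}
\label{eq:cancel}
g(Q)-g(Q')=\frac1{u+1}\sum_{x\notin Q\cup Q'}\big[f(Q+x)-f(Q'+x)\big].
\end{equation}
There are $u$ terms left, each at most $a/u$ in absolute value. So $g$ is $a/(u+1)$-Lipschitz, and the induction hypothesis applies to it.

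Adding a uniform outside point $x$ to a uniform $Q$ gives a uniform $m$-subset, so $\E[g]=\E[f]$. For fixed $Q$, the sets $Q+x$ are pairwise neighbors, so the values $f(Q+x)$ lie in an interval of length $a/u$. Applying Lemma~\ref{lem:hoeffding} for each $Q$, and then the induction hypothesis, we get
\[
\ln\E[e^f]\leq\frac{a^2}{8u^2}+\ln\E[e^g]
\leq\E[f]+\frac{a^2}8\left(\frac1{u^2}+\frac1{u+1/2}-\frac1{N-1/2}\right).
\]
Finally, $\frac1{u^2}\leq\frac1{u^2-1/4}=\frac1{u-1/2}-\frac1{u+1/2}$.
\end{proof}

\begin{theorem}[\citealp{cmpr09}, Theorem 5]
\label{thm:conc}
Let $\phi$ be a $c$-Lipschitz function on the $m$-subsets of $X$, with $c>0$. For every $\e>0$,
\[
\Pr\big[\phi-\E[\phi]\geq\e\big]\leq\exp\left[\frac{-2\e^2}{\alpha(m,u)\,c^2}\right],
\qquad
\alpha(m,u)=\frac{mu}{m+u-1/2}\cdot\frac1{1-1/(2\max\{m,u\})}.
\]
\end{theorem}

\begin{proof}
Taking complements preserves neighbors and exchanges $m$ with $u$, so we may assume $u\geq m$. Then $\alpha(m,u)=u^2\big(\frac1{u-1/2}-\frac1{N-1/2}\big)$. Lemma~\ref{lem:main}, with $f=\lambda(\phi-\E[\phi])$ and $a=\lambda cu$, gives the premise of \eqref{eq:markov} with $v=\alpha(m,u)c^2$.
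\end{proof}

The induction above does the work of the martingale inequality that \citet{cmpr09} cite. Their conditional distributions, their two-case matching of sequences and their factorial count are all replaced by identity~\eqref{eq:cancel}.

\subsection{Bound for stable algorithms}
\label{sec:stab}

From now on, $\phi(S)=R(h_S)-\widehat R(h_S)$. Following the scheme of \citet{be02}, which \citet{cmpr09} also use, we bound the Lipschitz constant and the mean of $\phi$.

\begin{lemma}
\label{lem:gap}
For a $\beta$-cost-stable algorithm with hypothesis set bounded by $B$, the function $\phi$ is $c$-Lipschitz with $c=2\beta+B^2\big(\frac1m+\frac1u\big)$, and $\E[\phi]\leq\beta$.
\end{lemma}

\begin{proof}
Consider neighbors $S=Q+x$ and $S'=Q+x'$, and let $\Delta=\ell_S-\ell_{S'}$, so that $|\Delta|\leq\beta$. The first claim follows from
\[
\phi(S)-\phi(S')=\frac1u\sum_{z\notin S}\Delta(z)-\frac1m\sum_{z\in S}\Delta(z)
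+\Big(\frac1m+\frac1u\Big)\big(\ell_{S'}(x')-\ell_{S'}(x)\big).
\]
Now let $Q$ be a uniform $(m-1)$-subset and $(x,x')$ a uniform ordered pair of distinct points outside $Q$. Then $S$ is uniform and, given $S$, the point $x$ is uniform in $S$ and $x'$ is uniform outside $S$. Since exchanging $x$ and $x'$ preserves the distribution,
\[
\E[\phi]=\E[\ell_S(x')-\ell_S(x)]=\E[\ell_{S'}(x)-\ell_S(x)]\leq\beta.\qedhere
\]
\end{proof}

\begin{theorem}[\citealp{cmpr09}, Theorem 8]
\label{thm:stab}
Consider a $\beta$-cost-stable algorithm with hypothesis set bounded by $B$, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
R(h_S)\leq\widehat R(h_S)+\beta+\left(2\beta+\frac{B^2(m+u)}{mu}\right)\sqrt{\frac{\alpha(m,u)\ln\frac1\delta}{2}}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:conc} with the constant $c$ of Lemma~\ref{lem:gap} and $\e=c\sqrt{\alpha(m,u)\ln(1/\delta)/2}$, and use $\E[\phi]\leq\beta$.
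\end{proof}

\section{Direct stability bound}
\label{sec:direct}

The proof of the main result is now complete. This section shows that the exchange used to bound $\E[\phi]$ also bounds the tail of $\phi$, once it is carried out under the weight $e^{\lambda\phi}$. Bounding the derivative of a moment generating function through an exchangeable pair is the method of \citet{chatterjee07}. The result is a transductive counterpart of the bound of \citet{fv18} for independent samples, whose proof also combines an exchange with exponential weights. Better rates are known in the independent case \citep{bkz20}.

\begin{theorem}
\label{thm:direct}
Under the assumptions of Theorem~\ref{thm:stab}, let $n=\max\{m,u\}$. With probability at least $1-\delta$,
\[
R(h_S)\leq\widehat R(h_S)+\beta+B\sqrt{\Big(1+\frac1n\Big)\Big(2\beta+\frac{B^2(m+u)}{mu}\Big)\frac{\ln\frac1\delta}{2}}.
\]
This is at least as tight as Theorem~\ref{thm:stab} whenever $\beta\geq B^2/(4n^2)$.
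\end{theorem}

\begin{proof}
We use only the range and the stability of the losses. Exchanging the roles of the training and test sets and replacing $\ell$ by $B^2-\ell$ preserves both properties and leaves $\phi$ unchanged. We may therefore assume $n=u$.

Take $c$ and the random $Q,x,x'$ and $S=Q+x$ as in Lemma~\ref{lem:gap}. For $z\notin Q$, put $r_Q(z)=\ell_{Q+z}(z)$, and let $\bar r_Q$ be the average of these $u+1$ numbers. Then $\ell_S(x)=r_Q(x)$, and $\ell_S(x')\leq r_Q(x')+\beta$ by stability. For $\lambda\geq0$, it follows that
\begin{equation}
\label{eq:tilt}
\E\big[(\phi-\beta)e^{\lambda\phi}\big]
\leq\E\big[(r_Q(x')-r_Q(x))e^{\lambda\phi(S)}\big]
=\frac{u+1}{u}\,\E\big[(\bar r_Q-r_Q(x))e^{\lambda\phi(S)}\big],
\end{equation}
where the equality comes from averaging over $x'$.

Fix $Q$, and let $\mu(t)$ be the mean of $r_Q(x)$ when $x\notin Q$ has probability proportional to $e^{t\phi(Q+x)}$. Then $\mu(0)=\bar r_Q$, and $\mu'(t)$ is the covariance of $r_Q(x)$ and $\phi(Q+x)$ under that distribution. These variables lie in intervals of lengths $B^2$ and $c$, so $|\mu'(t)|\leq B^2c/4$ by the Cauchy--Schwarz inequality. Hence
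\[
\E\big[(\bar r_Q-r_Q(x))e^{\lambda\phi(S)}\,\big|\,Q\big]
=\big(\mu(0)-\mu(\lambda)\big)\,\E\big[e^{\lambda\phi(S)}\,\big|\,Q\big]
\leq\frac{\lambda B^2c}4\,\E\big[e^{\lambda\phi(S)}\,\big|\,Q\big].
\]
Substituting in \eqref{eq:tilt} gives $\frac{d}{d\lambda}\ln\E[e^{\lambda(\phi-\beta)}]\leq\lambda v/4$, with $v=(1+1/u)B^2c$. Integrating from $0$ and applying \eqref{eq:markov} proves the bound.

For the comparison, note that $\alpha(m,u)\geq\frac{mu}N\big(1+\frac1{2u}+\frac1{2N}\big)$. If $\beta\geq B^2/(4u^2)$, then
\[
\alpha(m,u)\,c\geq\frac{2mu\beta}N+B^2\Big(1+\frac1{2u}+\frac1{2N}\Big)
\geq B^2\Big(\frac m{2uN}+1+\frac1{2u}+\frac1{2N}\Big)=B^2\Big(1+\frac1u\Big),
\]
that is, $v\leq\alpha(m,u)c^2$.
\end{proof}

For fixed $B$ and $\delta$, the slack term of Theorem~\ref{thm:direct} vanishes as soon as $\beta\to0$ and $\min\{m,u\}\to\infty$. That of Theorem~\ref{thm:stab} requires $\beta=o(1/\sqrt{\min\{m,u\}})$. For $\beta<B^2/(4n^2)$, however, Theorem~\ref{thm:direct} can be slightly weaker, so it does not replace Section~\ref{sec:general}, which covers every $\beta\geq0$.

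\section{Conclusion}

We proved the concentration bound and the general stability bound of \citet{cmpr09} with their exact constants. The dependence created by sampling without replacement is handled by one observation: averaging over an added point turns the Lipschitz constant $a/u$ into $a/(u+1)$. A single weighted exchange gives, in addition, a bound that converges whenever the stability coefficient tends to zero and both samples grow.

\end{document}
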